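\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\d{{\mathrm{d}}}
\def\Id{{\mathrm{Id}}}
\def\Var{{\mathrm{Var}}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Sharp Lower Bound on Derivatives of\\ Costa's Differential Entropy in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X$ be an $n$-dimensional random vector with covariance $\sigma^2\Id$, and let $H(X_t)$ be its differential entropy after Gaussian noise of variance $t$ is added. Conjectures of Cheng--Geng, McKean, and Guo--Yuan--Gao bound $(-1)^{m+1}(\d^m/\d t^m)H(X_t)$ from below by $0$, $1$, and $1/n$ times its Gaussian value. All three are false in general. We ask what the true lower bound is in high dimension, and at which times the conjectures survive. For fixed $m\ge3$, $n\to\infty$, and $t/\sigma^2$ at most polynomial in $n$, we prove that the infimum lies below the Gaussian value by
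$$(1+o(1))\,\kappa_m\,g_m(\sigma^2/t)\,t^{-m}(n/2)^{(m+1)/2},$$
where $\kappa_m$ is an extreme value of a derivative of the normal density and $g_m$ is an explicit function. The infimum is approached by spherical codes with rate near capacity, mixed with a point mass when $\sigma^2/t$ is small. For fixed $m\ge3$ and large $n$, it follows that the inequalities of Cheng--Geng and Guo--Yuan--Gao change from false to true at time $t=(\tau_m+o(1))\sigma^2n^{(m-1)/2}$, with $\tau_m$ explicit. No log-concavity is assumed.
\end{abstract}

\section{Introduction}

The study of higher derivatives of entropy along the heat flow goes back to McKean~\cite{McKean} and to Costa's refinement~\cite{Costa} of Shannon's entropy power inequality~\cite{Shannon48}.

Let $X$ be a random vector in $\R^n$ with finite second moment. For $t>0$, put $X_t=X+Z_t$, where $Z_t\sim N_n(0,t\,\Id)$ is independent of $X$. If $p_t$ denotes the density of $X_t$, then {\em Costa's differential entropy} is
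$$H(X_t)=-\int_{\R^n}p_t\log p_t\,\d x .$$
We write $H^{(m)}(X_t)$ for its $m$th derivative in $t$. For $X_G\sim N_n(0,\sigma^2\Id)$,
$$(-1)^{m+1}H^{(m)}(X_{Gt})=\frac{n(m-1)!}{2(\sigma^2+t)^m}.$$
Three conjectures assert, subject to $\Var(X)=\sigma^2\Id$, an inequality of the form
\begin{equation}\label{eq-A}
(-1)^{m+1}H^{(m)}(X_t)\ \ge\ A(n)\,(-1)^{m+1}H^{(m)}(X_{Gt}).
\end{equation}

\textbf{Conjecture 1} (Cheng--Geng~\cite{ChengGeng}). $C_1(m,n)$: \eqref{eq-A} holds with $A(n)=0$.

\textbf{Conjecture 2} (McKean~\cite{McKean}). $C_2(m,n)$: \eqref{eq-A} holds with $A(n)=1$.

\textbf{Conjecture 3} (Guo--Yuan--Gao~\cite{GYG}). $C_3(m,n)$: \eqref{eq-A} holds with $A(n)=1/n$.

Guo, Yuan and Gao~\cite{GYG} proved $C_2(1,n)$ and $C_2(2,n)$, so the exact lower bound is known for $m\le2$. The cases $C_1(3,1)$ and $C_1(4,1)$ are due to Cheng and Geng~\cite{ChengGeng}, and $C_1(3,n)$ for $n\le4$ is proved in~\cite{GYG0}. For log-concave $p_t$, Zhang, Anantharam and Geng~\cite{ZAG} obtained $C_2(m,1)$ for $m\le5$, and Wang~\cite{Wang} obtained $C_1(m,n)$ for $m\le5$. Under the same condition, \cite{GYG} proves $C_3(3,n)$ for $n=2,3,4$ and $C_3(4,2)$. That paper ends with the guess that the correct bound has the form \eqref{eq-A} for some $A(n)\in[0,1]$.

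Gu and Sellke~\cite{GuSellke} have since disproved $C_1(5,1)$, and with it all three conjectures. Zou, Fan, Gao and Wang gave counterexamples in every dimension $n\ge2$~\cite{Zou1} and explicit log-concave counterexamples of high order~\cite{Zou2}. These examples decide a sign, but they do not give the value of
$$L_{m,n}(\sigma^2,t)=\inf\big\{(-1)^{m+1}H^{(m)}(X_t):\ \Var(X)=\sigma^2\Id\big\}.$$
The factor $A(n)$ of~\cite{GYG} therefore suggests the following question.

\textbf{Question.} How does $L_{m,n}(\sigma^2,t)$ depend on the dimension, which distributions take the place of the Gaussian, and for which $t$ is \eqref{eq-A} true?

We answer it for each fixed $m\ge3$ as $n\to\infty$. Let $\varphi$ be the standard normal density on $\R$, and define
\begin{gather*}
\kappa_m=\max_{x\in\R}\big(-\varphi^{(m-2)}(x)\big)>0,\qquad
\rho_m=\frac{m-3+\sqrt{(m-1)^2+4}}{2},\\
f_m(P)=\frac{P}{1+P}\Big(\frac{P}{2+P}\Big)^{(m-1)/2},\qquad
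g_m(P)=\begin{cases}Pf_m(\rho_m)/\rho_m,&0\le P\le\rho_m,\\ f_m(P),&P\ge\rho_m.\end{cases}
\end{gather*}

\begin{theorem}\label{th-main}
Fix $m\ge3$ and $\beta\ge1$. As $n\to\infty$, uniformly for $0<t\le n^\beta\sigma^2$,
\begin{equation}\label{eq-main}
L_{m,n}(\sigma^2,t)=\frac{n(m-1)!}{2(\sigma^2+t)^m}-(1+o(1))\,\frac{\kappa_m\,g_m(\sigma^2/t)}{t^m}\Big(\frac n2\Big)^{(m+1)/2}.
\end{equation}
The same formula holds if the constraint is relaxed to $\E\|X-\E X\|^2\le n\sigma^2$.
\end{theorem}

Thus, for fixed $\sigma^2/t$, the best factor in \eqref{eq-A} is negative and of order $n^{(m-1)/2}$. When $\sigma^2/t$ is fixed and at least $\rho_m$, the infimum is approached by a code on the sphere of radius $\sigma\sqrt n$ whose rate is near the capacity at noise level $t$. When $\sigma^2/t<\rho_m$, we use a code on the larger sphere of radius $\sqrt{\rho_mnt}$ with probability $\sigma^2/(\rho_mt)$, and put the remaining mass at the origin.

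Because \eqref{eq-main} is uniform in $t$, it also locates the time at which its two terms balance. Put
$$\tau_m=\frac{\kappa_m f_m(\rho_m)}{2^{(m-1)/2}(m-1)!\,\rho_m}.$$

\begin{theorem}\label{th-time}
Fix $m\ge3$ and $0<\eta<1$. Let $0\le A(n)\to A<1$, and put $t_n=\frac{\tau_m}{1-A}\,\sigma^2n^{(m-1)/2}$. For all sufficiently large $n$ and all $\sigma>0$:
\begin{itemize}
\item[\rm(a)] if $t\ge(1+\eta)t_n$, then \eqref{eq-A} holds for every $X$ with $\Var(X)=\sigma^2\Id$;
\item[\rm(b)] if $0<t\le(1-\eta)t_n$, then \eqref{eq-A} fails for some such $X$.
\end{itemize}
In particular, $C_1(m,n)$ and $C_3(m,n)$ become true at time $(\tau_m+o(1))\sigma^2n^{(m-1)/2}$.
\end{theorem}

For example, $\tau_3=(3-2\sqrt2)/(4\sqrt{2\pi e})$. Table~\ref{tab} lists the first constants. By Theorem~\ref{th-main}, $C_2(m,n)$ has no such polynomial waiting time.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
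\hline
 & $m=3$ & $m=4$ & $m=5$ & $m=6$\\
$\kappa_m$ & 0.2420 & 0.3989 & 0.5506 & 0.7400\\
$\rho_m$ & 1.4142 & 2.3028 & 3.2361 & 4.1926\\
$\tau_m$ & $1.04\times10^{-2}$ & $2.79\times10^{-3}$ & $5.17\times10^{-4}$ & $7.92\times10^{-5}$\\
\hline
\end{tabular}
\caption{The constants in Theorems \ref{th-main} and \ref{th-time}}
\label{tab}
\end{table}

The proof studies $H(X_t)$ on a time window of relative width $n^{-1/2}$. For any input on a sphere, the entropy in this window is asymptotically a concave function convolved with a normal density of known variance. This bounds all derivatives at once. Random codes give equality, with a concave function that has a single corner. A general input is split into spheres, with an error that is negligible even when $\sigma^2/t$ is polynomially small.

Several ingredients come from earlier work. The jump of the minimum mean-square error (MMSE) of a random code at capacity is computed by Merhav, Guo and Shamai~\cite{MGS}. Dytso et al.~\cite{Dytso} identified the scale $n^{-1/2}$ in bounds on such transitions for general inputs, which is the closest result on the dependence on $n$. Random spherical codes and the splitting of noise into radial and tangential parts are Shannon's~\cite{Shannon59}. The normal approximation in Section~\ref{sec-code} is the channel dispersion calculation of~\cite{Hayashi,PPV}. Lemma~\ref{lm-W} is a form of the Wasserstein continuity of entropy~\cite{PW}, derivatives of the scalar MMSE are studied in~\cite{GWSV}, and on--off inputs at low power are familiar from~\cite{Verdu}. A result in the spirit of Theorem~\ref{th-time}(a) is the eventual convexity of mutual information, proved by Wibisono and Jog~\cite{WJ} under further assumptions on $X$.

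Section~\ref{sec-proc} sets out the four steps of the proof and carries out the first two. Section~\ref{sec-sphere} treats inputs on a sphere, and Section~\ref{sec-code} constructs the codes. Theorems~\ref{th-main} and~\ref{th-time} are proved in Sections~\ref{sec-main} and~\ref{sec-time}. Section~\ref{sec-conc} concludes.

\section{Proof Procedure}\label{sec-proc}

\subsection{Notations}

All random vectors have finite second moments, and logarithms are natural. Write
$$\delta=\sqrt{2/n},\qquad \bar P=\min(P,1),\qquad \Delta(Q)=\frac{Q}{1+Q},\qquad w(Q)=1+\frac2Q,$$
with $\Delta(\infty)=w(\infty)=1$. Then $f_m=\Delta\,w^{-(m-1)/2}$ on $(0,\infty]$. Let $\varphi_w$ be the density of $N(0,w)$ on $\R$, and $\gamma_u$ that of $Z_u$ on $\R^n$. For probability weights $\pi=(\pi_k)$, put $S(\pi)=-\sum_k\pi_k\log\pi_k$. Constants $C$ do not depend on $n$, $P$, or the input distribution. A limit $n\to\infty$ may be taken along any infinite set of dimensions.

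The mutual information and the MMSE are
$$I_X(u)=H(X_u)-\frac n2\log(2\pi eu),\qquad M_X(u)=\E\|X-\E[X|X_u]\|^2 .$$
Both are invariant under isometries of $\R^n$. We use two known facts. The function $u\mapsto H(X_u)$ is concave, and its derivative $\frac12\E\|\nabla\log p_u(X_u)\|^2$ lies in $[0,n/(2u)]$~\cite{Costa}. Also, $I_X'(u)=-M_X(u)/(2u^2)$~\cite{GSV}. The linear estimator $PX_u/(P+u)$ shows that
\begin{equation}\label{eq-lin}
0\le M_X(u)\le \frac{nPu}{P+u}\qquad\hbox{if }\ \E\|X\|^2\le nP.
\end{equation}

Define the {\em profile} of $X$ and its signed derivative by
$$F_X(s)=\delta\,[I_X(1+\delta s)-I_X(1)]\quad\Big(|s|\le\frac1{2\delta}\Big),\qquad D_m(X)=(-1)^mF_X^{(m)}(0).$$
With $u=1+\delta s\in[\frac12,\frac32]$,
\begin{equation}\label{eq-F1}
F_X'(s)=-\frac{M_X(u)}{nu^2}.
\end{equation}
Since $I_X(tu)=I_{X/\sqrt t}(u)$, we have
\begin{equation}\label{eq-red}
(-1)^{m+1}t^mH^{(m)}(X_t)=\frac{n(m-1)!}{2}-\Big(\frac n2\Big)^{(m+1)/2}D_m(X/\sqrt t).
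\end{equation}
The problem is therefore to maximize $D_m$ over centered inputs with covariance $P\,\Id$, where $P=\sigma^2/t$.

\subsection{The proof procedure}

Step 1 bounds all derivatives of the profile independently of the dimension. The proof is in Section~\ref{sec-p1}.

\begin{lemma}\label{lm-der}
Let $m\ge1$, $0<\eps<1$, $\E\|X\|^2\le nP$, and $|s|\le1/(2\delta)$. With $C=C(m,\eps)$:
\begin{itemize}
\item[\rm(a)] $|F_X^{(m)}(s)|\le C\bar P^{1-\eps}$;
\item[\rm(b)] if also $\|X\|^2\le nq$ almost surely, where $q\ge1/n$, then $|F_X^{(m)}(s)|\le Cq^{(m-1)/2+\eps}P^{1-\eps}$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rm-AA}
By {\rm(a)} and the Arzel\`a--Ascoli theorem, every sequence of profiles, with $n$ fixed or $n\to\infty$, has a subsequence that converges locally uniformly together with all derivatives. Hence convergence of profiles on a dense set implies convergence of all their derivatives.
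\end{remark}

Step 2 shows that $D_m$ is asymptotically linear under mixing. The proof is in Section~\ref{sec-p2}.

\begin{lemma}\label{lm-mix}
Fix $m\ge1$ and $\beta\ge1$, and let $P\ge n^{-\beta}$. Let $\widetilde X$ be a countable mixture of inputs $X^k$ with weights $\pi_k$. Suppose that
$$\E\|X\|^2,\ \E\|\widetilde X\|^2\le nP,\qquad \|X-\widetilde X\|\le n^{-\beta-1}\ \hbox{a.s.},\qquad S(\pi)\le\bar Pn^{1/3}.$$
Then $D_m(X)=\sum_k\pi_kD_m(X^k)+o(\bar P)$ as $n\to\infty$, uniformly over these data.
\end{lemma}

Step 3, carried out in Section~\ref{sec-sphere}, gives the bound on a sphere.

\begin{lemma}\label{lm-sphere}
Fix $m\ge3$. There are positive numbers $\eps_n\to0$ such that, whenever $Q\ge1/n$ and $\|X\|^2=nQ$ almost surely,
$$D_m(X)\le\kappa_mf_m(Q)+\eps_n\bar Q .$$
\end{lemma}

Step 4, carried out in Section~\ref{sec-code}, shows that this bound is attained in the limit.

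\begin{lemma}\label{lm-code}
Fix $m\ge3$. Let $1\le Q_n\le n$ and $Q_n\to Q\in[1,\infty]$. There are finitely supported inputs $Y^{(n)}$ in $\R^n$ with $\|Y^{(n)}\|^2=nQ_n$ and $D_m(Y^{(n)})\to\kappa_mf_m(Q)$.
\end{lemma}

\subsection{Proof of Lemma \ref{lm-der}}\label{sec-p1}

Let $k_\theta(y|x)$ be one of the two Gaussian channels specified below, with output $Y$ and output density $p_\theta$. Given $Y$, let $X'$ be a conditionally independent copy of $X$. If $\nu$ is the law of $X$, the MMSE is
$$M=\frac12\E\|X-X'\|^2=\frac12\iiint\|x-x'\|^2\,\frac{k_\theta(y|x)k_\theta(y|x')}{p_\theta(y)}\,\d y\,\nu(\d x)\nu(\d x').$$
Suppose that $|\partial_\theta^jk_\theta|\le C_jB^jk_\theta$ for all $j$, where $B=B_\theta(x,y)\ge0$. For $1\le j\le r$ this gives
$$|\partial_\theta^jp_\theta|/p_\theta\le C_j\,\E[B(X,Y)^r\,|\,Y=y]^{j/r}.$$
Put $V=\|X-X'\|^2/n$. By the Leibniz rule, followed by H\"older's inequality with exponents $\frac1{1-\eps},\frac2\eps,\frac2\eps$ and the conditional Jensen inequality,
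\begin{align}
\frac{|\partial_\theta^rM|}{n}&\le C\,\E\Big[V\big(B(X,Y)^r+B(X',Y)^r+\E[B(X,Y)^r|Y]\big)\Big]\nonumber\\
&\le C\,(\E V)^{1-\eps}\,(\E V^2)^{\eps/2}\,\big(\E B(X,Y)^{2r/\eps}\big)^{\eps/2}.\label{eq-hold}
\end{align}
These estimates bound the integral of the absolute value of each differentiated integrand. They are locally uniform in $\theta$ and hold for every $r$, so Fubini's theorem justifies differentiating under the integral. By \eqref{eq-lin}, $\E V=2M/n\le3\bar P$.

For (a), take $\theta=s$ and $k=\gamma_u(z)$, where $z=y-x$ and $u=1+\delta s$. Put $W=(\|z\|^2/u-n)/\sqrt{2n}$. Then
$$\partial_s\log k=W/u,\qquad |\partial_s^j\log k|\le C_j\delta^j(n+\|z\|^2)\le C_j'(1+|W|)\quad(j\ge2).$$
So we may take $B=1+|W|$. Since $W$ is a standardized $\chi^2_n$ variable, each moment of $B$ is bounded independently of $n$. Both $Y-X$ and $Y-X'$ have law $N_n(0,u\,\Id)$, so $\E V^2\le C$. Now \eqref{eq-hold} and \eqref{eq-F1} give (a).

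For (b), use the equivalent observation $Y=\theta X+Z_1$ with $\theta=u^{-1/2}$. With $z=y-\theta x$, the first two derivatives of $\log k$ are $x\cdot z$ and $-\|x\|^2$, and the others vanish. So we may take $B=\sqrt{nq}+|x\cdot z|$, whose $L^p$ norm is at most $C_p\sqrt{nq}$. Also $V\le4q$. Hence \eqref{eq-hold} gives
$$|\partial_\theta^rM|/n\le CP^{1-\eps}q^\eps(nq)^{r/2}.$$
Since $nq\ge1$ and $u\in[\frac12,\frac32]$, the same bound holds for $|\partial_u^r(M/u^2)|/n$. Take $r=m-1$ and use $\partial_s=\delta\,\partial_u$ in \eqref{eq-F1} to obtain (b). \qed

\subsection{Proof of Lemma \ref{lm-mix}}\label{sec-p2}

We need two estimates for the entropy itself.

\begin{lemma}\label{lm-W}
{\rm(a)} For any coupling of $X$ and $X'$,
$$|H(X_u)-H(X'_u)|\le\sqrt{n/u}\,\big(\E\|X-X'\|^2\big)^{1/2}.$$
{\rm(b)} If $X$ is a mixture of inputs $X^k$ with weights $\pi_k$, then
$$0\le H(X_u)-\sum_k\pi_kH(X^k_u)\le S(\pi).$$
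\end{lemma}

\begin{proof}
Let $p_u$ be the density of $X_u$ and $d^2=\E\|X-X'\|^2$. The Hessian of $-\log p_u$ at $y$ is $u^{-1}\Id-u^{-2}\Var(X|X_u=y)\preceq u^{-1}\Id$. Also $\E\|\nabla\log p_u(X_u)\|^2\le n/u$. Add the same noise to $X$ and $X'$. Nonnegativity of relative entropy and Taylor's formula give
$$H(X'_u)\le-\E\log p_u(X'_u)\le H(X_u)+d\sqrt{n/u}+\frac{d^2}{2u}.$$
Apply this to consecutive vectors $X+\frac jN(X'-X)$, $j=0,\ldots,N$, sum, and let $N\to\infty$. By symmetry, (a) follows. The difference in (b) is the mutual information between the label $k$ and $X_u$, which lies in $[0,S(\pi)]$.
\end{proof}

Now put $R=F_X-\sum_k\pi_kF_{X^k}$. By Lemma~\ref{lm-der}(a), the sum may be differentiated term by term. On $[-1,1]$, for $n\ge8$, Lemma~\ref{lm-W} gives
$$|R|\le C\delta\,\big(n^{-\beta-1/2}+\bar Pn^{1/3}\big)\le C\bar Pn^{-1/6}.$$
The function $x\mapsto\min(x,1)^{1-\eps}$ is concave and nondecreasing. So Lemma~\ref{lm-der}(a) and Jensen's inequality give
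$$|R^{(m+1)}|\le C\bar P^{1-\eps}\le C\bar Pn^{\beta\eps}.$$
For $0<\eta\le1/m$, the $m$th forward difference of $R$ at $0$ with step $\eta$ equals $\eta^mR^{(m)}(s)$ for some $s\in[0,m\eta]$. Therefore
$$|R^{(m)}(0)|\le(2/\eta)^m\sup_{[-1,1]}|R|+m\eta\sup_{[-1,1]}|R^{(m+1)}|.$$
With $\eta=n^{-1/(12m)}$ and $\eps=1/(24m\beta)$, the right side is at most $C\bar Pn^{-1/(24m)}$. \qed

\section{Proof of the bound on a sphere}\label{sec-sphere}

In this section, we prove Lemma~\ref{lm-sphere}. We fix the radial component and the tangential length of most of the noise, and apply concavity to the rest. Averaging over the two fixed quantities then produces a normal convolution.

\subsection{Noise of fixed length}

Let $n\ge2$, $\|X\|=r>0$, and $\omega=X/r$. Given $X$, let $U$ be uniform on the unit sphere of $\omega^\perp$. For $a,b\in\R$ and $u>0$, define
$$h(a,b,u)=H(a\omega+bU+Z_u),$$
where $Z_u$ is independent of $(\omega,U)$.

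\begin{lemma}\label{lm-h}
The function $h$ has the following properties.
\begin{itemize}
\item[\rm(i)] It is $\sqrt{n/u}$-Lipschitz in $(a,b)$.
\item[\rm(ii)] $h(\lambda a,\lambda b,\lambda^2u)=h(a,b,u)+n\log\lambda$ for $\lambda>0$.
\item[\rm(iii)] It is concave in $u$, and $0\le\partial_uh\le n/(2u)$.
\item[\rm(iv)] If $b,b'>0$ and $b^2+(n-1)u=b'^2+(n-1)u'$, then
$$|h(a,b,u)-h(a,b',u')|\le\sqrt{5n|u-u'|/\min(u,u')}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Property (i) is Lemma~\ref{lm-W}(a), (ii) is scaling, and (iii) is the concavity of entropy for the input $a\omega+bU$.

For (iv), we may assume $\eta=u'-u>0$. Write
$$a\omega+b'U+Z_\eta=(a+\sqrt\eta\,G)\,\omega+\Lambda U',$$
where $G$ is standard normal, $\Lambda\ge0$, and $U'$ is a unit vector in $\omega^\perp$. By rotational invariance, $(\omega,U')$ has the law of $(\omega,U)$. Moreover,
$$\E\Lambda^2=b'^2+(n-1)\eta=b^2,\qquad \Var(\Lambda^2)=4b'^2\eta+2(n-1)\eta^2\le4\eta b^2.$$
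Hence $\E(\Lambda-b)^2\le\Var(\Lambda^2)/b^2\le4\eta$. The mean square distance between $a\omega+b'U+Z_\eta$ and $a\omega+bU'$ is thus at most $5\eta$. Add independent noise of variance $u$ and apply Lemma~\ref{lm-W}(a).
\end{proof}

\subsection{The limiting profile}

\begin{lemma}\label{lm-prof}
Let $\|X^{(n)}\|^2=nQ_n$ with $Q_n\to Q\in(0,\infty]$, and suppose that $F_{X^{(n)}}\to F$ pointwise as $n\to\infty$. For every $\alpha\in(0,1)$ there is a nonnegative measure $\mu$ on $\R$ such that
$$-F''=\mu*\varphi_{w_\alpha},\qquad \mu(\R)\le\Delta(Q),\qquad w_\alpha=\alpha^2+2\alpha/Q .$$
\end{lemma}

\begin{proof}
Write $X=X^{(n)}$, $r=\sqrt{nQ_n}$, $b_0=\sqrt{\alpha(n-1)}$, and $v=1-\alpha$. Define
$$\Phi_n(\xi,\zeta,s)=\delta\,[h(r+\xi,b_0+\zeta,v+\delta s)-h(r,b_0,v)],\qquad \psi_n(s)=\Phi_n(0,0,s).$$
By (i), $\Phi_n$ is $\sqrt{2/(v+\delta s)}$-Lipschitz in $(\xi,\zeta)$. By (iii), $\psi_n$ is concave and $0\le\psi_n'(s)\le1/(v+\delta s)$. After passing to a subsequence, $\psi_n$ converges locally uniformly to a concave Lipschitz function $\psi$ on $\R$.

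{\bf S1}. {\em The limit of $\Phi_n$.} Fix $\xi,\zeta,s$, and put $\lambda=1+\xi/r=1+\delta\xi/\sqrt{2Q_n}$. By (ii),
$$h(r+\xi,b_0+\zeta,v+\delta s)=n\log\lambda+h\Big(r,\frac{b_0+\zeta}\lambda,\frac{v+\delta s}{\lambda^2}\Big).$$
Use (iv) to replace the last term by $h(r,b_0,v')$, where
$$v'=\frac1{\lambda^2}\Big(v+\delta s+\frac{(b_0+\zeta)^2}{n-1}\Big)-\alpha
=v+\delta\Big(s+\sqrt{2\alpha}\,\zeta-\sqrt{2/Q}\,\xi+o(1)\Big).$$
Both variances are $v+O(\delta)$, so the error is $O(n^{1/4})=o(1/\delta)$. Since $\delta n\log\lambda\to\sqrt{2/Q}\,\xi$, we obtain
\begin{equation}\label{eq-Phi}
\Phi_n(\xi,\zeta,s)\to\sqrt{2/Q}\,\xi+\psi\Big(s+\sqrt{2\alpha}\,\zeta-\sqrt{2/Q}\,\xi\Big).
\end{equation}

{\bf S2}. {\em Conditioning on two coordinates of the noise.} Decompose
$$X+Z_\alpha=(r+\xi_n)\,\omega+(b_0+\zeta_n)U.$$
Here $\xi_n$, $\zeta_n$, and $(\omega,U)$ are independent, $\xi_n\sim N(0,\alpha)$, and $b_0+\zeta_n\sim\sqrt\alpha\,\chi_{n-1}$. We have $\E\zeta_n^2\le2\alpha$, and $\zeta_n$ converges in law to $N(0,\alpha/2)$.

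Round $\xi_n$ and $\zeta_n$ to multiples of $1/n$. Their second moments are bounded, so the rounded pair has discrete entropy $O(\log n)$. Add further independent noise of variance $v+\delta s$. Lemma~\ref{lm-W}(a) controls the rounding, Lemma~\ref{lm-W}(b) controls conditioning on the rounded pair, and (i) removes the rounding again. For fixed $s$, this gives
$$H(X_{1+\delta s})=\E\,h(r+\xi_n,b_0+\zeta_n,v+\delta s)+O(\log n).$$

{\bf S3}. {\em Averaging.} Since $\frac{\delta n}2\log(1+\delta s)\to s$, the last formula yields
$$F_X(s)+s=\E\,\Phi_n(\xi_n,\zeta_n,s)-\E\,\Phi_n(\xi_n,\zeta_n,0)+o(1).$$
The uniform Lipschitz bound and the bounded second moments allow us to use \eqref{eq-Phi} under the expectations. The variable $\sqrt{2\alpha}\,\zeta_n-\sqrt{2/Q}\,\xi_n$ converges in law to $N(0,w_\alpha)$. Hence
$$F(s)+s=(\psi*\varphi_{w_\alpha})(s)-(\psi*\varphi_{w_\alpha})(0).$$
Take $\mu=-\psi''$, a finite nonnegative measure. By \eqref{eq-lin} and \eqref{eq-F1}, $-\Delta(Q)\le F'\le0$. Therefore $\mu(\R)=-\int_\R F''\le\Delta(Q)$.
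\end{proof}

\subsection{Proof of Lemma \ref{lm-sphere}}

Since $\varphi$ is even, an identity $-F''=\mu*\varphi_w$ implies
\begin{equation}\label{eq-herm}
(-1)^mF^{(m)}(0)=-w^{-(m-1)/2}\int_\R\varphi^{(m-2)}(a/\sqrt w)\,\mu(\d a)\le\kappa_m\,w^{-(m-1)/2}\mu(\R).
\end{equation}

Suppose that the lemma fails. Then, for some $c>0$ and infinitely many $n$, there are inputs with $\|X^{(n)}\|^2=nQ_n\ge1$ and
\begin{equation}\label{eq-contra}
D_m(X^{(n)})>\kappa_mf_m(Q_n)+c\,\bar Q_n .
\end{equation}
By Remark~\ref{rm-AA}, we may assume that $Q_n\to Q\in[0,\infty]$ and that the profiles converge with all derivatives. If $Q=0$, Lemma~\ref{lm-der}(b) with $P=q=Q_n$ gives $|D_m(X^{(n)})|\le CQ_n^{(m+1)/2}=o(Q_n)$, contrary to \eqref{eq-contra}. If $Q>0$, Lemma~\ref{lm-prof} and \eqref{eq-herm} give
$$\lim D_m(X^{(n)})\le\kappa_m\,\Delta(Q)\,w_\alpha^{-(m-1)/2}\qquad(0<\alpha<1).$$
As $\alpha\to1$, the right side tends to $\kappa_mf_m(Q)$. This again contradicts \eqref{eq-contra}. \qed

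\section{Proof that codes attain the bound}\label{sec-code}

In this section, we prove Lemma~\ref{lm-code}. Write $\Delta=\Delta(Q)$ and $w=w(Q)$. Choose $a\in\R$ with $-\varphi^{(m-2)}(a/\sqrt w)=\kappa_m$, and put
$$N=\Big\lceil\exp\Big(\frac n2\log(1+Q_n)-\frac{\Delta a}\delta\Big)\Big\rceil .$$
A {\em code} is a list of $N$ points on the sphere $\|y\|^2=nQ_n$, and $Y$ denotes a uniformly chosen entry of the list.

\subsection{Mutual information of a random code}

For $u\in[\frac12,\frac32]$, let $q=\gamma_{Q_n+u}$ and
$$\imath_u=\log\frac{\gamma_u(Z_u)}{q(Y+Z_u)},\qquad \Gamma(u)=\E\min(\log N,\imath_u).$$
By rotational invariance, $\Gamma$ does not depend on the code.

\begin{lemma}\label{lm-rc}
Every code satisfies $I_Y(u)\le\Gamma(u)+\log2$. If the entries are drawn independently and uniformly from the sphere, the mean of $I_Y(u)$ is at least $\Gamma(u)-C\log n$, uniformly for $u\in[\frac12,\frac32]$ and $n\ge2$.
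\end{lemma}

\begin{proof}
The density $p$ of $Y_u$ satisfies $p(Y_u)\ge\gamma_u(Z_u)/N$. Since relative entropy is nonnegative,
$$I_Y(u)\le\E\log\frac{2\gamma_u(Z_u)}{p(Y_u)+q(Y_u)}\le\Gamma(u)+\log2 .$$

For the lower bound, let $Y^*$ be uniform on the sphere. Let $p^*$ be the density of $Y^*_u$, and put $\ell=\log(p^*/q)(Y^*_u)$. The transmitted entry of a random code has the law of $Y^*$, and the other entries are independent of it and of the noise. Jensen's inequality over these other entries shows that the mean of $I_Y(u)$ is at least
$$-\E\log\big(N^{-1}+e^{\ell-\imath_u}\big)\ge\Gamma(u)-\log2-\E\ell_+ .$$
As $\E\ell_-\le\E e^{-\ell}=1$, it remains to show $\E\ell\le C\log n$.

Let $H(q)$ be the entropy of $q$. The second moments of $p^*$ and $q$ agree, so $\E\ell=H(q)-H(Y^*_u)$. Let $\Xi$ have the law $N_n(0,Q_n\Id)$ conditioned on
$$\sqrt{nQ_n}\le\|\Xi\|\le\sqrt{nQ_n}+n^{-1/2}.$$
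The density of $\chi_n$ is bounded below on $[\sqrt n,\sqrt n+1]$ by an absolute constant $c>0$. The conditioning event thus has probability at least $c/\sqrt{nQ_n}\ge c/n$. Hence the density of $\Xi_u$ is at most $nq/c$. Since $\E\|\Xi\|^2\ge nQ_n$,
$$H(\Xi_u)\ge-\E\log q(\Xi_u)-\log(n/c)\ge H(q)-\log(n/c).$$
The radial projection of $\Xi$ onto the sphere has the law of $Y^*$. So Lemma~\ref{lm-W}(a) gives $|H(\Xi_u)-H(Y^*_u)|\le\sqrt2$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lm-code}}

Enumerate the rationals as $s_1,s_2,\ldots$. By Lemma~\ref{lm-rc}, for each $n$ there is a code $Y=Y^{(n)}$ with
$$\sum_{j:\,|s_j|\le1/(2\delta)}2^{-j}\big[\Gamma(1+\delta s_j)+\log2-I_Y(1+\delta s_j)\big]\le C\log n .$$
All terms are nonnegative. So $\delta[I_Y(1+\delta s)-\Gamma(1+\delta s)]\to0$ for every rational $s$.

Fix $s$ and let $u=1+\delta s$. Put $G=Y\cdot Z_u/\sqrt{nQ_nu}$ and $W=(\|Z_u\|^2/u-n)/\sqrt{2n}$. Expanding the two Gaussian densities gives
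$$\delta\,\imath_u=\frac1\delta\log\Big(1+\frac{Q_n}u\Big)+\frac{Q_n}{Q_n+u}\Big(\sqrt{2u/Q_n}\,G-W\Big).$$
The pair $(G,W)$ has bounded second moments and converges in law to two independent standard normal variables. Also,
$$\frac1\delta\Big[\log\Big(1+\frac{Q_n}u\Big)-\log(1+Q_n)\Big]\to-\Delta s,\qquad
\delta\log N-\frac1\delta\log(1+Q_n)\to-\Delta a .$$
It follows that
$$\delta\,\Gamma(1+\delta s)-\frac1\delta\log(1+Q_n)\to-\Delta\,\E\max(a,s+\sqrt w\,G).$$
By Remark~\ref{rm-AA}, the profiles of $Y^{(n)}$ converge with all derivatives to a function $F$ that differs from the right side by a constant. Thus $-F''(s)=\Delta\,\varphi_w(s-a)$. This is the equality case of \eqref{eq-herm}, with $\mu$ a point mass of size $\Delta$ at $a$. Hence $D_m(Y^{(n)})\to\kappa_mf_m(Q)$. \qed

\section{Proof of Theorem \ref{th-main}}\label{sec-main}

We first check that $g_m$ is a concave majorant of $f_m$. The quantity
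$$\frac{Qf_m'(Q)}{f_m(Q)}=\frac1{1+Q}+\frac{m-1}{2+Q}$$
is positive and strictly decreasing, and it equals $1$ at $Q=\rho_m>1$. So $f_m(Q)/Q$ increases on $(0,\rho_m]$ and decreases on $[\rho_m,\infty)$. On the second interval, $f_m'$ is a product of two positive decreasing functions. Hence $g_m$ is $C^1$, concave, and increasing, and $g_m\ge f_m$. Also, $g_m(P)/\bar P$ lies between two positive constants.

Throughout this section, $P\ge n^{-\beta}$, and error terms are uniform in $P$.

\subsection{The bound for an arbitrary input}

\begin{lemma}\label{lm-up}
If $\E\|X\|^2\le nP$, then $D_m(X)\le(1+o(1))\kappa_mg_m(P)$, uniformly in $X$.
\end{lemma}

\begin{proof}
First let $P\le n$, and put $\eta=n^{-\beta-1}$. If $\|X\|^2\le n^{3/4}$, set $K=0$ and $\widetilde X=X$. Otherwise set $K=\lfloor\|X\|/\eta\rfloor$ and $\widetilde X=K\eta X/\|X\|$. Then $\|X-\widetilde X\|\le\eta$ and $\|\widetilde X\|\le\|X\|$. Let $\pi$ be the law of $K$, and let $X^k$ have the law of $\widetilde X$ given $K=k$.

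By Markov's inequality, $\theta=\Pr(K\ne0)$ is at most $\theta_0=\min(1,\bar Pn^{1/4})$. Also $\E K\le n^{\beta+2}$. A positive integer variable with mean $x$ has entropy at most $\log(ex)$. Consequently,
$$S(\pi)\le\theta\log\frac e\theta+\theta\log\frac{e\,n^{\beta+2}}\theta .$$
The right side increases with $\theta\in[0,1]$, and $\theta_0\ge n^{-\beta}$. So $S(\pi)\le C\theta_0\log n\le\bar Pn^{1/3}$ for large $n$, and Lemma~\ref{lm-mix} applies.

Let $P_0=\E\|X^0\|^2/n$, so that $\pi_0P_0\le\bar P$. Lemma~\ref{lm-der}(b), with $q=n^{-1/4}$ and $\eps=1/(8\beta)$, gives
$$\pi_0|D_m(X^0)|\le Cn^{-1/4}(\pi_0P_0)^{1-\eps}\le Cn^{-1/8}\bar P .$$
Every other component lies on a sphere of radius at least $1$, so Lemma~\ref{lm-sphere} applies to it. Since $f_m$ is increasing and $\E\min(\|X\|^2/n,1)\le\bar P$, we obtain
\begin{equation}\label{eq-radial}
D_m(X)\le\kappa_m\,\E f_m(\|X\|^2/n)+o(\bar P).
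\end{equation}
By Jensen's inequality for $g_m$, the expectation is at most $g_m(P)$.

Now let $P>n$, so that $g_m(P)=1-o(1)$. Embed $X$ as $\widehat X=(X,0)\in\R^{n+1}$. Then $I_{\widehat X}=I_X$, and hence $D_m(X)=(1+1/n)^{(m+1)/2}D_m(\widehat X)$. Let $X^R$ be the nearest point to $\widehat X$ in the ball of radius $R$ centered at $(0,-R)$. It lies on the boundary sphere, and $\|X^R\|\le\|X\|$ because the projection is $1$-Lipschitz and fixes the origin. By dominated convergence, $X^R\to\widehat X$ in $L^2$ as $R\to\infty$. Lemma~\ref{lm-W}(a) and Remark~\ref{rm-AA} give $D_m(X^R)\to D_m(\widehat X)$. By translation invariance and Lemma~\ref{lm-sphere}, $D_m(\widehat X)\le\kappa_m+\eps_{n+1}$.
\end{proof}

\subsection{Inputs with the prescribed covariance}

\begin{lemma}\label{lm-low}
There are centered, finitely supported inputs $X$ with $\Var(X)=P\,\Id$ and $D_m(X)\ge(1-o(1))\kappa_mg_m(P)$.
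\end{lemma}

\begin{proof}
First consider a sequence $P=P_n\le n$. Put $Q_n=\max(P_n,\rho_m)$ and $\theta=P_n/Q_n$, so that $\theta f_m(Q_n)=g_m(P_n)$. Any sequence violating the uniform assertion has a subsequence along which $Q_n$ converges in $[\rho_m,\infty]$. We may therefore assume this convergence and take $Y=Y^{(n)}$ from Lemma~\ref{lm-code}.

Choose an orthonormal basis that diagonalizes $\E YY^T$, and let $\Theta$ be the cyclic shift of that basis. Let $X$ equal each of the $2n$ random vectors $\pm\Theta^jY$, $0\le j<n$, with probability $\theta/(2n)$, and let $X=0$ otherwise. Then $X$ is centered with covariance $\theta Q_n\Id=P\,\Id$. Since $\bar P/\rho_m\le\theta\le\bar P$, the mixing weights have entropy at most
$$\theta\log(2en/\theta)\le C\bar P\log n .$$
Lemma~\ref{lm-mix}, with $\widetilde X=X$, gives
$$D_m(X)=\theta D_m(Y)+o(\bar P)=\kappa_mg_m(P)+o(\bar P).$$

For $P>n$, start from the input $X$ just constructed with covariance $n\,\Id$. It has $D_m(X)=\kappa_m+o(1)$. Mix it, with weights $1-\theta$ and $\theta$, with the uniform law on the $2n$ points $\pm Re_i$, where $e_1,\ldots,e_n$ is the standard basis. Choose $R$ so that the covariance becomes $P\,\Id$. By Lemma~\ref{lm-W}(b), the mutual information of the mixture differs from $(1-\theta)I_X$ by at most $\theta\log(2en/\theta)$. Keep $n$ and $P$ fixed and let $\theta\to0$. By Remark~\ref{rm-AA}, the value of $D_m$ for the mixture tends to $D_m(X)$.
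\end{proof}

To finish the proof of Theorem~\ref{th-main}, center $X$ and insert Lemmas~\ref{lm-up} and~\ref{lm-low} into \eqref{eq-red}. Under either of the two constraints, the infimum of $(-1)^{m+1}t^mH^{(m)}(X_t)$ is
\begin{equation}\label{eq-inf}
\frac{n(m-1)!}2-(1+o(1))\,\kappa_mg_m(P)\Big(\frac n2\Big)^{(m+1)/2},\qquad P=\sigma^2/t .
\end{equation}
Dividing the first term by $(1+P)^m$ changes it by $O(n\bar P)$, which is absorbed in the error term. This proves \eqref{eq-main}. \qed

\begin{remark}
The radius used above is forced when $n^{-\beta}\le\sigma^2/t\le\rho_m$. Indeed, $f_m(Q)/Q$ is strictly unimodal with its maximum at $\rho_m$. By \eqref{eq-radial}, any centered input that attains \eqref{eq-main} carries all but an $o(1)$ fraction of its second moment on the shell $\|X\|^2=(\rho_m+o(1))nt$.
\end{remark}

\section{Proof of Theorem \ref{th-time}}\label{sec-time}

Take $\beta=m$ and $P_\pm=\sigma^2/((1\pm\eta)t_n)$. For large $n$, both numbers lie in $[n^{-\beta},\rho_m]$, where $g_m$ is linear. By the definition of $\tau_m$,
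\begin{equation}\label{eq-bal}
\frac{\kappa_mg_m(P_\pm)}{(m-1)!}\Big(\frac n2\Big)^{(m-1)/2}=\tau_mP_\pm\,n^{(m-1)/2}=\frac{1-A}{1\pm\eta}.
\end{equation}

For (a), we may assume that $X$ is centered. If $t\ge(1+\eta)t_n$, then $\E\|X/\sqrt t\|^2\le nP_+$. Apply Lemma~\ref{lm-up} with $P=P_+$. By \eqref{eq-red} and \eqref{eq-bal},
$$(-1)^{m+1}H^{(m)}(X_t)\ge\frac{n(m-1)!}{2t^m}\Big(1-(1+o(1))\frac{1-A}{1+\eta}\Big),$$
with an error independent of $t$ and $X$. The last factor tends to a number greater than $A$, so it exceeds $A(n)$ for large $n$. Since $A(n)\ge0$ and $t^{-m}\ge(\sigma^2+t)^{-m}$, inequality \eqref{eq-A} follows.

For (b), we have $P=\sigma^2/t\ge P_-$. By Theorem~\ref{th-main},
$$\frac{L_{m,n}(\sigma^2,t)}{(-1)^{m+1}H^{(m)}(X_{Gt})}
=1-(1+o(1))\,\frac{\kappa_mg_m(P)(1+P)^m}{(m-1)!}\Big(\frac n2\Big)^{(m-1)/2}.$$
Since $g_m$ is increasing, \eqref{eq-bal} bounds the right side by $1-(1+o(1))\frac{1-A}{1-\eta}$. This is less than $A(n)$ for large $n$, so \eqref{eq-A} fails for some $X$. \qed

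\section{Conclusion}\label{sec-conc}

For $m=1,2$, the Gaussian minimizes $(-1)^{m+1}H^{(m)}(X_t)$ under the covariance constraint~\cite{GYG}. For each fixed $m\ge3$ and $t/\sigma^2$ at most polynomial in $n$, we have found the leading term of the gap between the Gaussian value and the infimum as $n\to\infty$, together with inputs that attain it. The bound \eqref{eq-A} suggested in~\cite{GYG}, with $0\le A(n)\to A<1$, becomes true after a time of order $\sigma^2n^{(m-1)/2}$ whose leading constant is explicit. To this order, Conjectures 1 and 3 have the same waiting time.

The proof of Lemma~\ref{lm-sphere} uses compactness, so it gives neither a rate for the error term nor an explicit dimension from which Theorem~\ref{th-time} applies. We have not treated orders $m$ that grow with $n$. Finally, our extremal inputs are discrete, and the theorems do not determine the infimum under the log-concave condition.

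\end{document}
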